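# A least-index active set method for single-cone second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a result of Erdoğan and Iyengar: a second-order cone program with one cone constraint, $l$ linear inequalities, and a feasible point interior to the cone can be solved in exact arithmetic by a finite active set method. The proof applies Murty's least-index rule to a homogeneous subproblem that always has a closed form solution. The resulting method takes at most $2^l$ iterations, each solving at most three systems of linear equations. It needs no initialization phase and no rank or nondegeneracy assumption. When the dual has no feasible point interior to the cone, up to three linear programs may be needed to recover the solutions.

## 1 Introduction

The subject of this paper is the single-cone second-order cone program (SOCP)

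$$
\begin{array}{rl}
\min & f^Tx,\\
\text{subject to} & Hx=g,\quad Ex\ge 0,\quad Dx\succeq 0,
\end{array}
\tag{1}
$$

with $H\in\mathbf R^{m\times n}$, $E\in\mathbf R^{l\times n}$ and $D\in\mathbf R^{p\times n}$. For $z=(z_0,\bar z)\in\mathbf R^p$, we write $z\succeq0$ if $z_0\ge\|\bar z\|$, and $z\succ0$ if $z_0>\|\bar z\|$. Examples include linear programs (LPs) with a trust region, and robust LPs whose cost vector ranges over an ellipsoid.

Alizadeh and Goldfarb [1] solved the problem without linear inequalities in closed form, under primal and dual strict feasibility. Building on this, Erdoğan and Iyengar [4] obtained a finite active set method for the Lagrangian dual of (1), assuming that some feasible point has $Dx\succ0$. Their method starts with an LP and a constrained least squares problem. It then either solves another LP or performs at most $l2^l$ iterations, each with at most three systems of linear equations. A primal solution is recovered from the optimal multipliers. This is the main result of [4] (Sections 3 and 4 there), and we know of no other proof of it.

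Related methods treat narrower classes or converge only in the limit. Van de Panne [13] gave a finite parametric method for an LP with one quadratic constraint. Muramatsu [10] gave a globally convergent pivoting method for a class of SOCPs with one cone. The methods of Atamtürk and Gómez [2] and of Luo and Wächter [8] solve a sequence of quadratic programs.

Much of the work in [4] goes into keeping the iterates where the closed form applies. That argument distinguishes three rank cases, computes the Lagrangian and its domain, finds an interior starting point, and treats the apex and the boundary of the cone separately. We avoid these steps by asking less of the subproblem. It may return a primal or dual ray in place of an optimal pair, even a ray of zero cost. One of these objects is always available in closed form. All of them satisfy the same homogeneous equations, so a single inequality proves termination.

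Several ingredients are borrowed. The least-index rule is Murty's [11], and our termination argument is the orthogonality argument familiar from Bland's rule [3] and the criss-cross method [6, 14]. The homogeneous equations go back to Goldman and Tucker [5]; see [9] for conic programs and [12] for the use of zero-cost rays. The half-space relaxation in Section 4 is due to Lourenço, Muramatsu and Tsuchiya [7]. Our contribution is the unconditional closed form in Lemmas 1 and 2, and the observation that it suffices for the least-index argument. We prove everything we use except standard linear algebra and LP theory.

Section 2 states the theorem and solves the subproblem, using a calculation given in Appendix A. Section 3 proves termination, and Section 4 recovers the solutions. This completes the proof. Section 5 specializes the result to robust LPs. Our algorithm differs from that of [4], and its iterates need not be feasible. Appendix B shows that the same reasoning covers a feasible ascent iteration of the kind used there.

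## 2 Formulation of the homogeneous subproblem

We use the constraint qualification of [4], but do not require $H$ to have full row rank.

**Assumption 1** *Problem (1) has a feasible point $x^\circ$ with $Dx^\circ\succ0$.*

The algorithm does not need to know $x^\circ$. Let $f^*\in[-\infty,\infty)$ be the infimum in (1). The conic dual of (1) is

$$
\begin{array}{rl}
\max & g^Ty,\\
\text{subject to} & H^Ty+E^T\lambda+D^Tz=f,\quad \lambda\ge0,\quad z\succeq0.
\end{array}
\tag{2}
$$

Put $e=(1,0,\dots,0)^T$ and $R=\operatorname{diag}(1,-1,\dots,-1)$. The definition of the cone and the Cauchy–Schwarz inequality give two facts.

- **(Q1)** $z\succeq0$ if and only if $z_0\ge0$ and $z^TRz=2z_0^2-\|z\|^2\ge0$.
- **(Q2)** If $s,z\succeq0$, then $s^Tz\ge0$. If also $s^Tz=0$ and $z\ne0$, then $s\not\succ0$ and $s$ is a nonnegative multiple of $Rz$.

The Lagrangian dual solved in [4] maximizes

$$
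q(\lambda)=\inf\{(f-E^T\lambda)^Tx:\ Hx=g,\ Dx\succeq0\}
$$

over $\lambda\ge0$. Clearly $q(\lambda)\le f^*$ for all $\lambda\ge0$. By (Q2), every feasible point of (2) satisfies

$$
g^Ty\le q(\lambda)\le f^*. \tag{3}
$$

So a feasible point of (2) with $g^Ty=f^*$ solves both duals. If $f^*=-\infty$, then (2) is infeasible and $q(\lambda)=-\infty$ for all $\lambda\ge0$.

**Theorem 1** *Suppose Assumption 1 holds and arithmetic is exact.*

*(a) From any initial active set, the LeastIndex algorithm in Figure 1 stops after at most $2^l$ iterations. Each iteration solves at most three systems of linear equations, all with the same matrix, and takes at most two square roots.*

*(b) From its output and at most one LP, one either finds that $f^*=-\infty$, or obtains a feasible point of (2) with $g^Ty=q(\lambda)=f^*$.*

*(c) When $f^*$ is finite, at most two further LPs give an optimal solution of (1) or show that none exists.*

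*No LP is needed in (b) or (c) if (2) has a feasible point with $z\succ0$.*

Let $S\subseteq\{1,\dots,l\}$ be the set of inequalities currently treated as active. We call $(x,y,\lambda,z,\tau)$ an *$S$-certificate* if, with $\kappa=g^Ty-f^Tx$,

$$
Hx=\tau g,\qquad H^Ty+E^T\lambda+D^Tz=\tau f, \tag{4}
$$

$$
Dx\succeq0,\quad z\succeq0,\quad \tau\in\{0,1\},\quad \kappa\ge0,\quad (Dx,z,\tau,\kappa)\ne0, \tag{5}
$$

$$
(Ex)_i=0\ \text{ for } i\in S,\qquad \lambda_i=0\ \text{ for } i\notin S. \tag{6}
$$

Consider the subproblem in which the inequalities in $S$ become equalities and the others are dropped. A certificate with $\tau=1$ is an optimal primal-dual pair for it, and one with $\tau=0$ consists of rays. No sign conditions are imposed on $Ex$ or $\lambda$.

### 2.1 Computing a certificate

The nonlinear part of the computation involves only four vectors.

**Lemma 1** *Let $b,c,u,v\in\mathbf R^p$ satisfy $u+v=e$, and suppose that $\mathcal U=\operatorname{span}\{c,u\}$ is orthogonal to $\mathcal V=\operatorname{span}\{b,v\}$. Using at most two square roots, one can compute one of the following, as explicit linear combinations of $b,c,u,v$:*

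*(a) $s\in b+\mathcal U$ and $z\in c+\mathcal V$ with $s,z\succeq0$ and $s^Tz=0$;*

*(b) a nonzero $s\in\mathcal U$ with $s\succeq0$ and $c^Ts\le0$;*

*(c) a nonzero $z\in\mathcal V$ with $z\succeq0$ and $b^Tz\le0$.*

Appendix A lists the formulas and verifies them.

**Lemma 2** *For every $S$, an $S$-certificate can be computed from at most three systems of linear equations with a common matrix and at most two square roots.*

**Proof:** Let $A$ consist of $H$ followed by the rows of $E$ indexed by $S$. Put $a=(g,0)$ and $w=(y,\lambda_S)$, and set the other entries of $\lambda$ to zero. Then (4) and (6) become

$$
Ax=\tau a,\qquad A^Tw+D^Tz=\tau f,
$$

and $\kappa=a^Tw-f^Tx$. The three systems are

$$
\begin{bmatrix}D^TD&A^T\\A&0\end{bmatrix}
\begin{bmatrix}x_1&x_2&x_3\\w_1&w_2&w_3\end{bmatrix}
=
\begin{bmatrix}0&f&D^Te\\a&0&0\end{bmatrix}. \tag{7}
$$

A null vector $(x,w)$ of the matrix has $Ax=0$ and $\|Dx\|^2=-w^TAx=0$. Hence $Dx=0$ and $A^Tw=0$. The matrix is symmetric, so if a system is inconsistent, Gaussian elimination gives a null vector that is not orthogonal to its right-hand side. This cannot happen for the third system. For the first, it gives $w$ with $A^Tw=0$ and $a^Tw>0$. For the second, it gives $x$ with $Ax=0$, $Dx=0$ and $f^Tx<0$. In either case, setting all other variables to zero gives a certificate with $\kappa>0$.

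Now suppose that all three systems are consistent. Put $b=Dx_1$, $c=Dx_2$, $u=Dx_3$ and $v=e-u$. Then (7) reads

$$
\begin{aligned}
Ax_1&=a, & Ax_2&=0, & Ax_3&=0,\\
A^Tw_1+D^Tb&=0,\qquad & A^Tw_2+D^Tc&=f,\qquad & -A^Tw_3+D^Tv&=0.
\end{aligned}
$$

By linearity, each $s\in\mathcal U$ comes with an $x$ such that $Dx=s$ and $Ax=0$. Likewise, each $z\in\mathcal V$ comes with a $w$ such that $A^Tw+D^Tz=0$. These satisfy

$$
z^Ts=-w^TAx=0,\qquad f^Tx=c^Ts,\qquad a^Tw=x_1^TA^Tw=-b^Tz.
$$

In particular $\mathcal U\perp\mathcal V$, and Lemma 1 applies.

In case (a), add $x_1$ to the $x$ that comes with $s-b$, and add $w_2$ to the $w$ that comes with $z-c$. This gives $Ax=a$, $Dx=s$ and $A^Tw+D^Tz=f$. So we have a certificate with $\tau=1$ and $\kappa=-z^Ts=0$.

In case (b), take the $x$ that comes with $s$. In case (c), take $z$ and its $w$. Set the remaining variables, including $\tau$, to zero. Then $\kappa=-c^Ts\ge0$ or $\kappa=-b^Tz\ge0$, respectively, and $(Dx,z)\ne0$. ∎

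## 3 Active set algorithm for the primal-dual pair

For an $S$-certificate, put $\rho=\lambda+Ex$. By (6), $\rho_i$ is the multiplier $\lambda_i$ when $i\in S$, and the slack $(Ex)_i$ when $i\notin S$. The algorithm in Figure 1 finds the first negative entry of $\rho$. It drops that constraint if it is active, and adds it otherwise.

> **The LeastIndex Algorithm**
>
> **Input:** Problem (1) and any $S\subseteq\{1,\dots,l\}$.
> **Output:** A certificate with $\lambda\ge0$ and $Ex\ge0$.
>
> **repeat**
> 1. Compute an $S$-certificate by Lemma 2, and set $\rho\leftarrow\lambda+Ex$.
> 2. If $\rho\ge0$, **return** the certificate.
> 3. Set $k\leftarrow\min\{i:\rho_i<0\}$ and $S\leftarrow S\,\triangle\,\{k\}$.

Figure 1: Least-index algorithm ($\triangle$ denotes symmetric difference)

**Lemma 3** *LeastIndex stops after at most $2^l$ iterations.*

**Proof:** Take any two certificates, and mark the second with primes. By (4),

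$$
\tau f^Tx'=\tau'g^Ty+\lambda^TEx'+z^TDx'.
$$

Add the same identity with the two certificates exchanged. By (5) and (Q2),

$$
\lambda^TEx'+\lambda'^TEx=-\big(z^TDx'+z'^TDx+\tau\kappa'+\tau'\kappa\big)\le0. \tag{8}
$$

Suppose that two iterations, with active sets $S$ and $S'$, make successive choices of the same index $k$, and that no larger index is chosen between them. Then $k$ is the largest element of $S\triangle S'$. By (6), the left-hand side of (8) equals

$$
\sum_{i\in S\triangle S'}\rho_i\rho_i'.
$$

Both factors are nonnegative for $i<k$, and both are negative for $i=k$. The sum is therefore positive, contradicting (8).

Thus a larger index is chosen between any two choices of $k$. The number $N_k$ of choices of $k$ satisfies $N_k\le1+\sum_{j>k}N_j$, so $N_k\le2^{l-k}$ by downward induction. Step 3 is therefore executed at most $2^l-1$ times. ∎

## 4 Recovering optimal primal and dual solutions

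Assumption 1 enters only at this stage.

**Lemma 4** *Under Assumption 1, the output of LeastIndex satisfies one of the following.*

*(i) $\tau=1$, $x$ is optimal for (1), $(y,\lambda,z)$ is optimal for (2), and $g^Ty=f^*$.*

*(ii) $\tau=0$, $f^Tx<0$, and $f^*=-\infty$.*

*(iii) $\tau=0$, $f^Tx=0$, and $Dx\ne0$.*

*If (2) has a feasible point $(y',\lambda',z')$ with $z'\succ0$, then (i) holds.*

**Proof:** If $\tau=1$, both points are feasible and $f^*\le f^Tx\le g^Ty$. Now (3) gives (i).

If $\tau=0$, multiply the second equation in (4) by $x^\circ$. Since $\kappa\ge0$ and $\lambda\ge0$,

$$
f^Tx\le g^Ty=-\lambda^TEx^\circ-z^TDx^\circ\le0. \tag{9}
$$

If $f^Tx<0$, the feasible points $x^\circ+tx$, $t\ge0$, give (ii). Otherwise equality holds throughout (9). Then $\kappa=0$, and $z=0$ by (Q2). So (5) forces $Dx\ne0$, which is (iii).

For the last statement, $\tau=0$ implies $f^Tx=\lambda'^TEx+z'^TDx\ge0$, with equality only if $Dx=0$. This excludes (ii) and (iii). ∎

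It remains to treat case (iii). Call the returned ray $r$, and put $s=Dr$. Thus

$$
Hr=0,\qquad Er\ge0,\qquad f^Tr=0,\qquad s\succeq0,\qquad s\ne0.
$$

Following [7, Lemmas 1 and 10], we replace the cone by a half-space:

$$
\begin{array}{rl}
\min & f^Tx,\\
\text{subject to} & Hx=g,\quad Ex\ge0,\quad h(x):=(Rs)^TDx\ge0.
\end{array}
\tag{10}
$$

We use the standard fact that a feasible LP either is unbounded, or has primal and dual optimal solutions of equal value. The simplex method with Bland's rule [3] decides which, and finds the solutions, in finitely many steps.

**Lemma 5** *Under Assumption 1, in case (iii), the LP (10) has value $f^*$. If $f^*$ is finite, the optimal multipliers of (10) give a feasible point of (2) with value $f^*$, and at most two further LPs find an optimal solution of (1) or show that none exists.*

**Proof:** Since $Rs\succeq0$ and $Rs\ne0$, (Q2) shows that (10) is a relaxation of (1) and that $h(x^\circ)>0$.

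Let $x$ be feasible for (10) with $h(x)>0$. We have $s_0>0$ and

$$
(Dx+ts)^TR(Dx+ts)\ge(Dx)^TR(Dx)+2t\,h(x).
$$

By (Q1), the point

$$
x+tr,\qquad t=\max\left\{0,\ -\frac{(Dx)_0}{s_0},\ -\frac{(Dx)^TR(Dx)}{2h(x)}\right\}, \tag{11}
$$

is feasible for (1), and it has the same cost as $x$. Every feasible point of (10) is a limit of feasible points with $h>0$, along the segment joining it to $x^\circ$. Hence (10) has value $f^*$.

Suppose $f^*$ is finite, and let $(y,\lambda,\theta)$ be optimal multipliers of (10). Then $(y,\lambda,\theta Rs)$ is feasible for (2), and $g^Ty=f^*$.

The optimal set $X$ of (10) is a polyhedron that contains every optimal solution of (1). Maximize $\min\{h(x),1\}$ over $X$, which is an LP. If the maximum is positive, (11) gives an optimal solution of (1). Otherwise $h=0$ on $X$. By (Q2), the optimal solutions of (1) are then exactly the points $x\in X$ with $Dx=\omega s$ for some $\omega\ge0$. A second LP finds such a point or shows that there is none. ∎

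**Proof of Theorem 1:** Part (a) is Lemmas 2 and 3. The rest follows from Lemmas 4 and 5 and inequality (3). ∎

**Remark 1** *The last alternative in Theorem 1(c) can occur. The problem $\min\{x_0-x_1: x_2=1,\ (x_0,x_1,x_2)\succeq0\}$ satisfies Assumption 1, and its infimum $0$ is not attained.*

## 5 Application to LPs with uncertain cost

The motivating problem in [4] is the robust LP

$$
\min\{c^T\zeta+\|P\zeta\|:\ B\zeta=d,\ \zeta\ge0\}.
$$

It has the form (1) with $x=(\zeta,\eta)$, $f^Tx=c^T\zeta+\eta$ and $Dx=(\eta,P\zeta)$. Assumption 1 holds whenever the polyhedron $\{\zeta: B\zeta=d,\ \zeta\ge0\}$ is nonempty, because $\eta$ can be taken large.

Suppose the polyhedron is also bounded. An output with $\tau=0$ would have $\zeta=0$, and hence $f^Tx=\eta\ge0$ and $Dx=\eta e$. This excludes cases (ii) and (iii) of Lemma 4. So LeastIndex returns an optimal primal-dual pair without solving any LP.

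We have not tested the method numerically. As in [4], the iteration bound is exponential, and we make no claim about practical running time.

## A Proof of Lemma 1

Since $e=u+v$ and $\mathcal U\perp\mathcal V$,

$$
u_0=\|u\|^2,\qquad v_0=\|v\|^2,\qquad u_0+v_0=1,\qquad c^Tu=c_0,\qquad b^Tv=b_0.
$$

The statement is symmetric under exchanging $(c,u,s)$ with $(b,v,z)$. We may therefore assume that

$$
\delta:=u_0-\tfrac12=\tfrac12-v_0\ge0.
$$

By (Q1), any vector $s$ with $s_0=\|s\|^2\ge\frac12$ is nonzero and lies in the cone. This settles three cases.

(i) If $c_0\le0$, then $s=u$ gives (b).

(ii) If $c_0>0$ and $c_0^2\le\delta\|c\|^2$, then $s=u-(c_0/\|c\|^2)c$ gives (b). Indeed, $c^Ts=0$ and $s_0=\|s\|^2=u_0-c_0^2/\|c\|^2\ge\frac12$.

(iii) If $\delta=0$ and $b_0\le0$, then $z=v$ gives (c).

Suppose none of these applies. Then $c_0>0$, and we can define

$$
\alpha=\sqrt{c_0^2-\delta\|c\|^2}\in(0,c_0],\qquad \beta=\sqrt{b_0^2+\delta\|b\|^2}.
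$$

We show that (a) holds.

(iv) If $b=0$, take $s=0$ and $z=c+tv$, where $t=\|c\|^2/c_0>0$. Then $\|z\|^2=tz_0$ and $2z_0-t=2\alpha^2/c_0>0$. So $z\succeq0$ by (Q1).

(v) If $b\ne0$, then either $\delta=0$ and $\beta=b_0>0$, or $\delta>0$ and $\beta>|b_0|$. In both cases $\beta>0$ and

$$
\nu:=\alpha b_0+\beta c_0\ge\alpha(b_0+\beta)>0.
$$

Put

$$
d=\alpha b-\beta c,\qquad \mu=\|d\|^2/\nu,\qquad s'=\mu u+d,\qquad z'=\mu v-d.
$$

Then $\mu\ge0$ and $s'+z'=\mu e$. Since $d^T(v-u)=\nu$, we have $s'^Tz'=\mu\nu-\|d\|^2=0$. Moreover,

$$
\begin{aligned}
\tfrac{\nu}{2}(s_0'-z_0')&=\nu d_0+\delta\|d\|^2\\
&=\alpha^2b_0^2-\beta^2c_0^2+\delta\big(\alpha^2\|b\|^2+\beta^2\|c\|^2\big)\\
&=\alpha^2\beta^2-\beta^2\alpha^2=0.
\end{aligned}
$$

Hence $s'=(\mu/2,\xi)$ and $z'=(\mu/2,-\xi)$ for some vector $\xi$. Their orthogonality gives $\|\xi\|=\mu/2$, so $s',z'\succeq0$. Thus $s=s'/\alpha\in b+\mathcal U$ and $z=z'/\beta\in c+\mathcal V$ satisfy (a). ∎

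## B Analysis of a feasible ascent variant

This appendix is not needed for Theorem 1. The procedure ActiveSet of [4] starts from a dual feasible point. It moves toward the solution of the subproblem until a multiplier reaches zero, and it tests the remaining sign conditions once that solution is reached. Certificates support an iteration of this kind as well, including steps of length zero.

Start from a feasible point $\pi=(y,\lambda,z)$ of (2) and a set $S\supseteq\{i:\lambda_i>0\}$. In each iteration, compute an $S$-certificate $(\hat x,\hat\pi,\tau)$, where $\hat\pi=(\hat y,\hat\lambda,\hat z)$, and put

$$
\pi(t)=\frac{\pi+t\hat\pi}{1+t\tau},\qquad t\ge0.
$$

Then take whichever of the following steps applies.

1. If $\hat\lambda\not\ge0$, let $t^*=\min\{-\lambda_i/\hat\lambda_i:\hat\lambda_i<0\}$, and let $k$ be the least index attaining the minimum. Set $\pi\leftarrow\pi(t^*)$ and remove $k$ from $S$.

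2. If $\hat\lambda\ge0$, set $\pi\leftarrow\hat\pi$ when $\tau=1$, and leave $\pi$ unchanged when $\tau=0$. If $E\hat x\ge0$, return the certificate. Otherwise add to $S$ the least $k$ with $(E\hat x)_k<0$.

The returned certificate has $\hat\lambda\ge0$ and $E\hat x\ge0$, so Section 4 applies to it unchanged.

**Lemma 6** *Under Assumption 1, and from a starting point as above, $\pi$ remains feasible for (2) and its objective value never decreases. The variant stops after at most $2^{l+1}-1$ iterations.*

**Proof:** If $(y',\lambda',z')$ satisfies the equation in (2) and $z'\succeq0$, then

$$
f^T\hat x=\tau g^Ty'+\lambda'^TE\hat x+z'^TD\hat x\ \ge\ \tau g^Ty'+\lambda'^TE\hat x. \tag{12}
$$

Both steps keep $\lambda$ zero outside $S$. Applying (12) to the current point therefore gives $g^T\hat y\ge f^T\hat x\ge\tau g^Ty$. It follows that every $\pi(t)$ satisfies the equation and the cone constraint in (2), and has objective value at least $g^Ty$. The same holds for $\hat\pi$ when $\tau=1$. Both steps also preserve $\lambda\ge0$, which proves the first statement.

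Consider an iteration that adds $k$. Fix its $\hat x$, its $\tau$, and its set $S$ before the addition. Let $\varphi$ be the objective value at the end of that iteration. Then

$$
f^T\hat x\le\tau\varphi. \tag{13}
$$

For $\tau=1$ this is $\kappa\ge0$. For $\tau=0$ it is (9), whose derivation did not use $Ex\ge0$.

Suppose that $k$ is later removed, and that no larger index has been added in the meantime. In the iteration that removes $k$, take $(y',\lambda',z')=\pi(t^*+\epsilon)$ for a small $\epsilon>0$. The two least-index choices give the following signs.

- For $i<k$, both $\lambda_i'$ and $(E\hat x)_i$ are nonnegative.
- For $i=k$, both are negative.
- For $i>k$, either $i\in S$ and $(E\hat x)_i=0$, or $i\notin S$ and $\lambda_i'=0$.

Hence $\lambda'^TE\hat x>0$. Since $g^Ty'\ge\varphi$, inequality (12) contradicts (13).

So a larger index is added between each addition of $k$ and its next removal. Let $N_j$ count the additions of $j$. Additions and removals of $k$ alternate, so each occurs at most $1+\sum_{j>k}N_j$ times. By downward induction this is at most $2^{l-k}$. Including the final iteration, the total is at most $2(2^l-1)+1$. ∎
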